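# A SHORT PROOF THAT TRAINED NEURAL NETWORKS HAVE SMOOTH DISCRETE INPUT LANDSCAPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local search over the inputs of a trained neural network tends to work well when neighboring inputs receive similar predictions. Anonymous (2026) made this smoothness precise for infinite-width networks on binary vectors of length $n$ and fixed cardinality. After training on polynomially many random inputs with arbitrary labels, the expected autocorrelation is at least $1-C/n$. In this paper, we give a short, self-contained proof of that theorem. We write the trained output as a linear combination of the initial output and the kernel functions centered at the training inputs. One Gram-matrix estimate shows that these terms cannot cancel, and truncating a power series shows that their sum varies little between neighbors. The resulting bound holds for all coefficients of the combination simultaneously, and for every Lipschitz nonpolynomial activation.

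## 1 INTRODUCTION

A network that predicts the cost of a discrete decision is often used as the objective of a local search. A classical indicator of how well such a search will do is the autocorrelation of the objective, which compares its values at two random neighboring solutions (Weinberger, 1990). Anonymous (2026, Theorem 1) proves that, in the neural tangent kernel (NTK) regime, this quantity is $1-O(1/n)$ in expectation on cardinality-constrained binary sets. The constant does not depend on the labels.

That proof, the only one we know of, has three stages. It first bounds derivatives of Gaussian expectations and carries the bounds through the layers. It then converts them into weighted estimates on the whole NTK spectrum, using Delsarte's description of the Johnson scheme and identities for Eberlein polynomials. Finally, it splits the output into a learned part and a surviving initialization and compares each with the total variance. This last stage uses a label-dependent norm, a subspace that training leaves unchanged, and an inverse chi-squared moment.

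Several tools for a more direct argument are already available. For example, Daniely et al. (2016) use Hermite expansions to write network covariances as power series, and Murray et al. (2023) do so for the NTK. Jacot et al. (2018) deduce positivity of the NTK from the infinitely many nonzero Hermite coefficients of a nonpolynomial activation. Ghorbani et al. (2021) and Donhauser et al. (2021) show that high-dimensional kernel predictors behave like low-degree polynomials, the former using Gram matrices that are close to the identity. On the combinatorial side, products of coordinate differences are well-known eigenfunctions of the Johnson scheme (see Filmus, 2016). We borrow all of these ideas and prove the forms we need. Polynomial approximation alone does not settle the question, because the error must be small relative to the variance of the output, whatever the labels are.

### 1.1 Contributions

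**A Simpler Proof of the Autocorrelation Bound.** We prove the theorem at full strength, quoting only Mehler's formula and Hoeffding's inequality. From Anonymous (2026) we keep the separation of low and high degrees, the use of one large eigenspace to bound the variance, and the second-moment estimate for a Gram matrix in that space. Three changes remove the rest of the argument.

*(i) One more Gram vector.* We put the initial output into the same Gram matrix as the training inputs. This bounds the variance of the whole output at once and replaces the third stage above. The labels and the inverse kernel matrix never enter the estimates.

*(ii) Truncation.* We control high degrees by cutting off the power series of the kernel. No upper bounds on kernel eigenvalues are needed.

*(iii) One test function.* We bound the eigenvalues on our eigenspace from below by testing against an explicit product. Together with (ii), this eliminates the derivative estimates and the Eberlein polynomials.

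**By-products.** The same proof covers all labels and all training times simultaneously. It needs no second derivative of the activation, so it includes the ReLU kernels. The power series also gives a brief proof of the companion spectral-bias bound (Anonymous, 2026, Theorem 2).

## 2 PRELIMINARIES

This section fixes the feasible set, the network model, and the measure of smoothness. All three are those of Anonymous (2026), except that we ask less of the activation.

### 2.1 Feasible Set and Exchange Neighborhood

For $1\le k\le n-1$, let $\mathcal X$ be the set of vectors in $\{0,1\}^n$ with exactly $k$ ones, and put $p=k/n$. Two points are neighbors if they differ by swapping a one and a zero. Each point has $D=k(n-k)$ neighbors, and $Pf(x)$ denotes the average of $f$ over the neighbors of $x$.

Throughout, $X$ is uniform on $\mathcal X$. For functions on $\mathcal X$, we write $\langle f,g\rangle=\mathbb E_X[f(X)g(X)]$, $\|f\|^2=\langle f,f\rangle$, and $V(f)=\mathrm{Var}_X f(X)$. Euclidean norms are written $|\cdot|$. A kernel $M$ acts by $Mf(x)=\mathbb E_X[M(x,X)f(X)]$. The *overlap* of two points is

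$$\tau(x,x')=z(x)\cdot z(x')=\frac{x\cdot x'-np^2}{np(1-p)},\qquad z(x)=\frac{x-p\mathbf 1}{\sqrt{np(1-p)}}.$$

Each $z(x)$ is a unit vector, so $|\tau|\le1$ and $\tau(x,x)=1$.

### 2.2 The Network in the Infinite-Width Limit

Fix a depth $L\ge2$, a bias scale $\beta>0$, and a nonpolynomial $\Lambda$-Lipschitz activation $\sigma$ with almost-everywhere derivative $\sigma'$. The initial covariance $\Sigma=\Sigma^{(L)}$ and the NTK $\Theta=\Theta^{(L)}$ are defined at each pair $(x,x')$ by $\Sigma^{(1)}=\Theta^{(1)}=x\cdot x'/n+\beta^2$ and

$$\Sigma^{(\ell+1)}=\beta^2+\mathbb E[\sigma(U)\sigma(U')],\qquad \Theta^{(\ell+1)}=\Sigma^{(\ell+1)}+\Theta^{(\ell)}\,\mathbb E[\sigma'(U)\sigma'(U')]. \tag{1}$$

Here $U,U'$ are the values at $x,x'$ of a centered Gaussian process with covariance $\Sigma^{(\ell)}$.

The initial output $f_0$ is a centered Gaussian process with covariance $\Sigma$. Given distinct training inputs $x^{(1)},\dots,x^{(N)}\in\mathcal X$, define

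$$f^w=f_0+\sum_{i=1}^N w_i\,\Theta(\cdot,x^{(i)}),\qquad w\in\mathbb R^N. \tag{2}$$

The output trained to convergence on labels $\mathbf y$ is $f_\infty=f^w$ with $w=\mathbf K^{-1}(\mathbf y-\mathbf f_0)$, where $\mathbf K_{il}=\Theta(x^{(i)},x^{(l)})$ and $\mathbf f_0=(f_0(x^{(i)}))_i$. The output at any finite time also has the form (2) (Jacot et al., 2018). Our main proof uses nothing about training beyond this form.

### 2.3 Autocorrelation and Energy

Let $Y$ be a uniform neighbor of $X$. The *energy* of $f$ is the quadratic form

$$\mathcal Q(f)=\langle f,(I-P)f\rangle=\tfrac12\,\mathbb E_{X,Y}\big(f(X)-f(Y)\big)^2.$$

It satisfies $0\le\mathcal Q(f)\le2V(f)\le 2\|f\|^2$ and $\mathcal Q(f+g)\le2\mathcal Q(f)+2\mathcal Q(g)$. The autocorrelation of a nonconstant $f$ is

$$\rho(f)=\mathrm{Corr}\big(f(X),f(Y)\big)=1-\frac{\mathcal Q(f)}{V(f)}.$$

## 3 SMOOTHNESS OF TRAINED INPUT LANDSCAPES

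We need an upper bound on the energy of $f^w$ and a lower bound on its variance. Section 3.1 reduces the first to polynomial approximation. Section 3.2 collects the properties of the kernels. Section 3.3 gives the variance bound and the theorem.

Fix $a>0$ and $0<\alpha<1/2$, and set

$$j=\lceil 2a\rceil+1 .$$

Unless stated otherwise, $p\in[\alpha,1-\alpha]$. The letters $c,C$ denote positive constants that depend only on $a,\alpha,\sigma,L,\beta$, and $n$ is large in terms of the same parameters.

### 3.1 A Polynomial Criterion for Autocorrelation

Let $\mathcal P_R$ be the space of functions on $\mathcal X$ given by polynomials of degree at most $R$.

**Lemma 1** *For every function $f$ on $\mathcal X$ and every $\pi\in\mathcal P_R$,*

$$\mathcal Q(f)\le\frac{Rn}{D}\,V(f)+\mathcal Q(f-\pi).$$

Since $D\ge\alpha^2n^2$, it suffices to find $\pi$ of bounded degree for which $\mathcal Q(f-\pi)$ is of order $V(f)/n$. Appendix A.2 contains the proof.

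### 3.2 Structure of the Kernels

The next lemma is the only step toward Theorem 1 that looks inside the recursion (1).

**Lemma 2** *For every $p\in(0,1)$ there are numbers $0<s_m\le b_m$ such that, on $\mathcal X\times\mathcal X$,*

$$\Sigma=\sum_{m\ge0}s_m\tau^m,\qquad \Theta=\sum_{m\ge0}b_m\tau^m .$$

*For $p\in[\alpha,1-\alpha]$, we have (i) $\sum_m b_m\le C$, (ii) $s_j\ge c$, and (iii) $\mathbb E\,\mathcal Q(f_0)\le C/n$.*

Part (ii) yields a large space on which neither kernel is too small.

**Lemma 3** *There is a space $\mathcal E$ of mean-zero functions on $\mathcal X$, invariant under coordinate permutations and of dimension $d\ge cn^j$, on which $\Sigma$ and $\Theta$ act as scalars $\gamma$ and $\mu$ with $\mu\ge\gamma\ge cn^{-j}$.*

These lemmas are proved in Appendices A.3 and A.4.

### 3.3 High Autocorrelation of the Trained Output

The dimension of $\mathcal E$ is much larger than $n^{2a}$. When $N\le n^a$, the $N+1$ random terms in (2) therefore have nearly orthogonal projections onto $\mathcal E$, and no choice of $w$ makes them cancel.

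**Lemma 4** *Let $1\le N\le n^a$, and draw the training inputs uniformly without replacement, independently of $f_0$. Almost surely, no $f^w$ is constant. With probability at least $1-C/n$,*

$$V(f^w)\ge c\big(1+n^{-j}|w|^2\big)\qquad\text{for all }w\in\mathbb R^N. \tag{3}$$

The proof is in Appendix A.5. We can now state the main result.

**Theorem 1** *Let $k/n\in[\alpha,1-\alpha]$ and $1\le N\le n^a$, and draw the training inputs uniformly without replacement from $\mathcal X$, independently of $f_0$. There are $C,n_0$, depending only on $a,\alpha,\sigma,L,\beta$, such that for $n\ge n_0$,*

$$\mathbb E\Big[\inf_{w\in\mathbb R^N}\rho(f^w)\Big]\ge1-\frac Cn .$$

*In particular, $\mathbb E[\rho(f_\infty)]\ge1-C/n$, however the labels are chosen.*

The last sentence is Theorem 1 of Anonymous (2026). To prove it, we truncate $\Theta$ at degree $2j$. What remains of $f^w$ is $f_0$, whose expected energy is $O(1/n)$, plus a tail of energy $O(n^{-j-1}|w|^2)$. Each is smaller by a factor of order $n$ than the corresponding term of (3). Appendix A.6 gives the details.

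For completeness, we also recover Theorem 2 of Anonymous (2026). Let $f^{(\le R)}$ be the projection of $f$ onto the eigenspaces of $I-P$ with eigenvalues $r(n-r+1)/D$, $0\le r\le R$.

**Theorem 2** *Let $\sigma$ have bounded derivatives of orders $1,\dots,q$, where $q\ge2$. For all $1\le k\le n-1$, every fixed training set, and $0\le R\le\min(k,n-k)$,*

$$\mathbb E\big\|f_\infty-f_\infty^{(\le R)}\big\|^2\le \frac{C(q,\sigma,L,\beta)}{(R+1)^{q-1}}\big(1+\mathbf y^\top\mathbf K^{-1}\mathbf y\big).$$

This result plays no part in Theorem 1 and is proved separately in Appendix B.

## 4 CONCLUSION

The autocorrelation bound does not rely on the network fitting its labels. With high probability, no combination of polynomially many random kernel functions can cancel internally or cancel the initialization, and each of these functions is close to a polynomial of bounded degree. The architecture enters only through the form (2) and Lemma 2, so the theorem holds for any pair of kernels satisfying that lemma. Finite-width networks, whose outputs need not have the form (2), are not covered.

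## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## A PROOFS FOR THE AUTOCORRELATION BOUND

### A.1 Two classical facts

*Mehler's formula* (O'Donnell, 2014, Section 11.2). The normalized Hermite polynomials $H_0,H_1,\dots$ form an orthonormal basis of $L^2$ of the standard Gaussian measure. If $\varphi$ lies in this space and $Z,Z'$ are jointly Gaussian standard variables with correlation $u\in[-1,1]$, then

$$\mathbb E[\varphi(Z)\varphi(Z')]=\sum_{r\ge0}\big(\mathbb E[\varphi(Z)H_r(Z)]\big)^2u^r .$$

*Hoeffding's inequality* (Hoeffding, 1963, Theorem 1 and Section 6). If $T$ is the sum of $k$ values drawn without replacement from a finite list of numbers in $[0,1]$, then $\mathbb P(|T-\mathbb ET|\ge u)\le2e^{-2u^2/k}$ for all $u>0$.

### A.2 Proof of Lemma 1

The quantity $D(I-P)f(x)$ is the sum, over all transpositions of two coordinates, of $f(x)$ minus the value of $f$ at the transposed point. Indeed, swapping equal entries contributes zero. For a monomial $x_S=\prod_{i\in S}x_i$ with $|S|=r$, this gives

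$$D(I-P)x_S=\sum_{i\in S}\sum_{l\notin S}\big(x_S-x_{S\setminus i}\,x_l\big)=r(n-r+1)\,x_S-(k-r+1)\sum_{i\in S}x_{S\setminus i},$$

where we used $x_{S\setminus i}\sum_{l\notin S}x_l=x_{S\setminus i}(k-r+1-x_i)$. Thus $I-P$ is triangular with respect to $\mathcal P_0\subseteq\dots\subseteq\mathcal P_R$. Its eigenvalues on $\mathcal P_R$ are among the numbers $r(n-r+1)/D$ with $r\le R$, all of which are at most $Rn/D$.

Write $f=f_1+f_2$ with $f_1\in\mathcal P_R$ and $f_2\perp\mathcal P_R$. The operator $I-P$ is symmetric and preserves $\mathcal P_R$, so

$$\mathcal Q(f)=\mathcal Q(f_1)+\mathcal Q(f_2),\qquad \mathcal Q(f-\pi)=\mathcal Q(f_1-\pi)+\mathcal Q(f_2)\ge\mathcal Q(f_2).$$

The eigenvalue bound, applied to $f_1$ minus its mean, gives $\mathcal Q(f_1)\le\frac{Rn}{D}V(f_1)\le\frac{Rn}{D}V(f)$. □

### A.3 Proof of Lemma 2

**The expansions.** The diagonal value $v_\ell=\Sigma^{(\ell)}(x,x)$ satisfies $v_1=p+\beta^2$ and $v_{\ell+1}=\beta^2+\mathbb E[\sigma(\sqrt{v_\ell}Z)^2]$. It is therefore independent of $x$, and is a positive continuous function of $p\in[0,1]$. Mehler's formula turns (1) into

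$$\Sigma^{(\ell+1)}=\beta^2+\sum_{r\ge0}A_r\big(\Sigma^{(\ell)}\big)^r,\qquad \Theta^{(\ell+1)}=\Sigma^{(\ell+1)}+\Theta^{(\ell)}\sum_{r\ge0}B_r\big(\Sigma^{(\ell)}\big)^r. \tag{4}$$

Here $A_r=v_\ell^{-r}\big(\mathbb E[\sigma(\sqrt{v_\ell}Z)H_r(Z)]\big)^2\ge0$, and $B_r\ge0$ is defined in the same way from $\sigma'$. The recursion starts from

$$\Sigma^{(1)}=\Theta^{(1)}=\beta^2+p^2+p(1-p)\tau .$$

By induction, $\Sigma^{(\ell)}$ and $\Theta^{(\ell)}-\Sigma^{(\ell)}$ are power series in $\tau$ with nonnegative coefficients that depend on $n,k$ only through $p$. All rearrangements are valid, since each series is dominated by its value at $\tau=1$, a finite diagonal entry of the kernel.

**Positivity.** Since $\sigma$ is continuous and not a polynomial, infinitely many $A_r$ are positive. If the constant and linear coefficients of $\Sigma^{(\ell)}$ are positive, then $(\Sigma^{(\ell)})^r$ has positive coefficients in degrees $0,\dots,r$. In that case every coefficient of $\Sigma^{(\ell+1)}$ is positive. Induction from $\ell=1$ gives $s_m>0$ for all $m$.

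**Part (i).** We have $\sum_mb_m=\Theta(x,x)$, and (1) gives $\Theta^{(\ell+1)}(x,x)\le v_{\ell+1}+\Lambda^2\Theta^{(\ell)}(x,x)$. Each $v_\ell$ is bounded on $[0,1]$.

**Part (ii).** Each $A_r$ is continuous in $p$ by dominated convergence. Finite products and countable sums of nonnegative lower semicontinuous functions are lower semicontinuous. By (4), $s_j$ is therefore a lower semicontinuous function of $p$. It attains its minimum on $[\alpha,1-\alpha]$, and that minimum is positive.

**Part (iii).** For neighbors $x,x'$, put $\delta_\ell=v_\ell-\Sigma^{(\ell)}(x,x')$. Then $\delta_1=1/n$, and

$$\delta_{\ell+1}=\tfrac12\mathbb E\big(\sigma(U)-\sigma(U')\big)^2\le\tfrac12\Lambda^2\,\mathbb E(U-U')^2=\Lambda^2\delta_\ell .$$

Hence $\mathbb E\,\mathcal Q(f_0)=\delta_L\le\Lambda^{2(L-1)}/n$. □

The lemma also confirms that $\mathbf K$ is invertible. On the training inputs, each matrix of entrywise powers $\tau^m$ is positive semidefinite, each $b_m$ is positive, and $\tau^m+\tau^{m+1}\to2I$ as $m\to\infty$.

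### A.4 Proof of Lemma 3

Let $\mathcal E$ be the span of all coordinate permutations of

$$\chi(x)=(x_1-x_2)(x_3-x_4)\cdots(x_{2j-1}-x_{2j}).$$

Swapping $x_1$ and $x_2$ shows that $\chi$ has mean zero. Moreover, $\chi(X)=1$ whenever $X$ begins with $1,0,1,0,\dots,1,0$. Revealing these $2j$ coordinates in turn gives $\|\chi\|^2\ge(\alpha-2j/n)^{2j}\ge c$.

**Dimension.** Any $j$ of the disjoint pairs $\{1,2\},\{3,4\},\dots$ define a permuted copy of $\chi$. Two different choices give orthogonal functions, since swapping a pair used by only one of them negates that function and fixes the other. Hence $d\ge\binom{\lfloor n/2\rfloor}{j}\ge cn^j$.

**Scalar action.** The function $\chi$ changes sign under each of its $j$ swaps and is invariant under permutations of the last $n-2j$ coordinates. Any function with these symmetries is a multiple of $\chi$. Indeed, it vanishes wherever one of the $j$ pairs has equal entries, and the symmetries act transitively on the remaining points of $\mathcal X$. The operators $\Sigma$ and $\Theta$ commute with coordinate permutations, so $\Sigma\chi$ and $\Theta\chi$ have these symmetries. Thus $\Sigma\chi=\gamma\chi$ and $\Theta\chi=\mu\chi$ for some scalars $\gamma,\mu$. The same equations then hold for every permuted copy of $\chi$.

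**Eigenvalues.** Since $\tau(x,x')^m=z(x)^{\otimes m}\cdot z(x')^{\otimes m}$, Lemma 2 gives

$$\gamma\|\chi\|^2=\langle\chi,\Sigma\chi\rangle=\sum_{m\ge0}s_m\,\Big|\mathbb E\big[\chi(X)\,z(X)^{\otimes m}\big]\Big|^2 .$$

The same formula holds for $\mu$ with $b_m\ge s_m$ in place of $s_m$, so $\mu\ge\gamma$. Let $u_l$ be the unit vector with entries $1/\sqrt2$ and $-1/\sqrt2$ in positions $2l-1$ and $2l$. Then

$$\mathbb E\big[\chi(X)\,z(X)^{\otimes j}\big]\cdot(u_1\otimes\dots\otimes u_j)=\frac{\|\chi\|^2}{(2np(1-p))^{j/2}}\ge n^{-j/2}\|\chi\|^2 .$$

Keeping only the term $m=j$ and applying Cauchy–Schwarz, we obtain $\gamma\ge s_jn^{-j}\|\chi\|^2\ge cn^{-j}$. □

### A.5 Proof of Lemma 4

Take an orthonormal basis $\phi_1,\dots,\phi_d$ of $\mathcal E$, and set $e(x)=d^{-1/2}(\phi_l(x))_{l\le d}$. The sum $\sum_l\phi_l(x)^2$ does not depend on the choice of basis. Since $\mathcal E$ is permutation invariant, this sum is constant in $x$ and equals its mean $d$. Together with orthonormality, this gives

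$$|e(x)|=1,\qquad \mathbb E_X\big(e(X)\cdot u\big)^2=|u|^2/d\quad\text{for all }u\in\mathbb R^d. \tag{5}$$

Define $N+1$ vectors in $\mathbb R^d$ by

$$e_0=(\gamma d)^{-1/2}\big(\langle f_0,\phi_l\rangle\big)_{l\le d},\qquad e_i=e(x^{(i)})\quad(1\le i\le N).$$

Because $\Sigma$ acts on $\mathcal E$ as $\gamma$, we have $e_0\sim\mathcal N(0,I/d)$, independently of the other vectors. Also $\langle\Theta(\cdot,x),\phi_l\rangle=\mu\phi_l(x)$. The $\phi_l$ have mean zero, so Bessel's inequality yields

$$V(f^w)\ge\sum_{l=1}^d\langle f^w,\phi_l\rangle^2=d\,\Big|\sqrt\gamma\,e_0+\mu\sum_{i=1}^Nw_ie_i\Big|^2. \tag{6}$$

Since $d>N$, the vector $e_0$ almost surely lies outside the span of $e_1,\dots,e_N$. Then $V(f^w)>0$ for every $w$.

Let $G=(e_i\cdot e_l)_{0\le i,l\le N}$. Every entry of $G-I$ has second moment at most $2/d$:

- On the diagonal, $G_{ii}=1$ for $i\ge1$, while $G_{00}$ has mean $1$ and variance $2/d$.
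- For $i\ge1$, independence and (5) give $\mathbb E\,G_{0i}^2=1/d$.
- For independent uniform $X,X'$, (5) gives $\mathbb E(e(X)\cdot e(X'))^2=1/d$. Conditioning on $X\ne X'$ discards only outcomes where the square takes its largest value $1$. Hence $\mathbb E\,G_{il}^2\le1/d$ for distinct $i,l\ge1$.

By Markov's inequality, the Frobenius norm of $G-I$ exceeds $1/2$ with probability at most $8(N+1)^2/d\le Cn^{2a-j}\le C/n$. Otherwise $G\succeq I/2$, and (6) and Lemma 3 give, for all $w$,

$$V(f^w)\ge\frac d2\big(\gamma+\mu^2|w|^2\big)\ge c\big(1+n^{-j}|w|^2\big).\qquad\square$$

### A.6 Proof of Theorem 1

Set $R=2j$. For fixed $x$, the number $X\cdot x$ is a sum of $k$ entries of $x$ drawn without replacement, and its mean is $np^2$. Hoeffding's inequality gives $\mathbb P(|\tau(X,x)|\ge u)\le2e^{-2\alpha^3nu^2}$. Integrating this tail, we obtain

$$\mathbb E_X\,\tau(X,x)^{2R}\le Cn^{-R}. \tag{7}$$

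Truncate the series for $\Theta$ at degree $R$. Since $\tau(\cdot,x)$ is affine, this writes $f^w=\pi+f_0+\eta$, where $\pi\in\mathcal P_R$ and

$$\eta=\sum_{i=1}^Nw_i\sum_{m>R}b_m\,\tau(\cdot,x^{(i)})^m .$$

By Lemma 2(i), the inner sum is at most $C|\tau(\cdot,x^{(i)})|^R$ in absolute value. Cauchy–Schwarz, (7), and $j\ge a+1$ now give

$$\|\eta\|^2\le CNn^{-2j}|w|^2\le\frac Cn\,n^{-j}|w|^2 .$$

By Lemma 1 and the bound $\mathcal Q(f_0+\eta)\le2\mathcal Q(f_0)+4\|\eta\|^2$,

$$\mathcal Q(f^w)\le\frac Cn\,V(f^w)+2\mathcal Q(f_0)+\frac Cn\,n^{-j}|w|^2 .$$

On the event (3), dividing by $V(f^w)$ shows that

$$\sup_w\big(1-\rho(f^w)\big)\le\frac Cn+C\,\mathcal Q(f_0).$$

By Lemma 4, the complementary event has probability at most $C/n$. On it, the supremum is still almost surely defined and is at most $2$. Taking expectations and using Lemma 2(iii) gives $\mathbb E\sup_w(1-\rho(f^w))\le C/n$. □

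## B PROOF OF THE SPECTRAL-BIAS BOUND

We prove Theorem 2. Here $p\in(0,1)$ is arbitrary, and $C$ depends only on $q,\sigma,L,\beta$.

**The coefficients.** Put $F(u)=\sum_rA_ru^r$ in (4). Gaussian integration by parts gives $\mathbb E[\varphi'(Z)H_r(Z)]=\sqrt{r+1}\,\mathbb E[\varphi(Z)H_{r+1}(Z)]$ for Lipschitz $\varphi$, so $B_r=(r+1)A_{r+1}$. In other words, replacing $\sigma$ by $\sigma'$ replaces $F$ by $F'$. Iterating, we get $0\le F^{(i)}\le\sup|\sigma^{(i)}|^2$ on $[0,v_\ell)$ for $1\le i\le q$.

Regard (4) as an identity of power series in $\tau\in[0,1)$. The chain and product rules bound the derivatives of $\Sigma^{(\ell)}$ and $\Theta^{(\ell)}$ through order $q-1$ by $C$, one layer at a time. Letting $\tau\uparrow1$ gives $\sum_mm^{q-1}b_m\le C$.

**One direction.** For a function $\psi$, let $\mathbf u=(\Theta\psi(x^{(i)}))_{i\le N}$. Then

$$\langle f_\infty,\psi\rangle=\mathbf u^\top\mathbf K^{-1}\mathbf y+\big(\langle f_0,\psi\rangle-\mathbf u^\top\mathbf K^{-1}\mathbf f_0\big).$$

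The term in parentheses is centered. Since $\Theta-\Sigma$ is positive semidefinite by Lemma 2, its variance can only grow if $f_0$ is given covariance $\Theta$. It then equals $\langle\psi,\Theta\psi\rangle-\mathbf u^\top\mathbf K^{-1}\mathbf u$. Thus both the variance and $\mathbf u^\top\mathbf K^{-1}\mathbf u$ are at most $\langle\psi,\Theta\psi\rangle$, and Cauchy–Schwarz gives

$$\mathbb E\langle f_\infty,\psi\rangle^2\le\big(1+\mathbf y^\top\mathbf K^{-1}\mathbf y\big)\langle\psi,\Theta\psi\rangle .$$

**Summation.** Sum this inequality over an orthonormal basis of the discarded eigenspaces. By Appendix A.2, these are orthogonal to $\mathcal P_R$, so the kernels $\tau^m$ with $m\le R$ contribute nothing. Every other $\tau^m$ is a positive semidefinite operator of trace one. Therefore

$$\sum_\psi\langle\psi,\Theta\psi\rangle\le\sum_{m>R}b_m\le\frac{C}{(R+1)^{q-1}}.\qquad\square$$
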